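# Pooled Sample Complexity and Minimax Rates for Structured Dynamic Covariance Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $J$ covariance matrices of dimension $P$ that share $K$ eigenvectors, each $s$-sparse, whose eigenvalues vary smoothly in time. With $N$ subjects, the guarantee of Tsai, Kolar and Koyejo requires $N\gtrsim KP$, and its error bound does not vanish as $N$ grows. We give a polynomial-time estimator for Gaussian data that requires only $NJ\gtrsim K\min(P,s^2\log P)$, so a single subject can suffice. It converges linearly at a rate free of $J$, has no error floor, and tolerates dependence across time. We also determine the minimax risk up to absolute constants, for arbitrary kernels and every rank $K\le P/(2s)$. Under explicit sample size conditions, our algorithms attain this risk for arbitrary temporal components when $K\lesssim s\wedge\log(eP/s)$, and for every $K$ when the temporal components are separated.

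**Keywords:** Dynamic covariance; Sparse factor model; Minimax rate; Gauss–Newton method; Sample complexity.

## 1 Introduction

A functional neuroimaging study typically records hundreds of brain regions at hundreds of time points in a few dozen subjects. Tsai, Kolar and Koyejo (2020), henceforth TKK, model the changing covariance of such data by a few sparse spatial patterns with smooth temporal weights. Their main theorem states that spectral initialization followed by projected gradient descent converges linearly up to a statistical error.

That theorem asks for more subjects than regions, so neither sparsity nor a longer recording reduces the required sample size. The data that TKK analyze, with $N=20$, $P=375$ and $J=284$, are far from this regime. Their bound also contains the full size of the background noise, and they give no lower bound.

We estimate the spatial subspace from the covariance pooled over time and then smooth the data inside that subspace. An optional last stage separates the components and refines them by thresholded Gauss–Newton steps. No individual sample covariance has to be accurate at any stage.

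Our contributions are summarized below, with $D=K\{s\log(eP/s)+r\}$ and $r$ the number of kernel eigenvectors retained.

| | TKK | This paper |
|---|---|---|
| Sample size, bounded data | $N\gtrsim KP\log(PJ)$ | $NJ\gtrsim KP\log P$ |
| Sample size, Gaussian data | $N\gtrsim K(P+\log J)$ | $NJ\gtrsim K\min(P,s^2\log P)$ |
| Signal bounded below | at every time point | on average over time |
| Contraction per iteration | $1-O(J^{-1/2})$ | free of $J$ |
| Error floor | $J\max_j\lVert E_j\rVert_2^2$ | none |
| Leading statistical term | $KD/N$ | $D/N$ in the cases of Corollary 4.3; always $O(KD/N)$ |
| Lower bound | none | matching |

## 2 Background

### 2.1 Notation

For sequences of matrices $X=(X_j)_{j\in[J]}$ and $Y$, put $\langle X,Y\rangle=\sum_j\operatorname{tr}(X_j^TY_j)$ and $\|X\|^2=\sum_j\|X_j\|_F^2$. A bar denotes an average over $j$. The *temporal rank* of $X$ is the dimension of the span of $X_1,\dots,X_J$. For $\alpha\in\mathbb R^J$, let $|\alpha|_J=J^{-1/2}\|\alpha\|_2$.

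The operator $\mathrm{HT}_t$ keeps the $t$ rows of largest Euclidean norm, and $Y_{\mathcal S}$ keeps the rows indexed by $\mathcal S$; both set the other rows to zero. We write $\operatorname{orth}(Y)$ for an orthonormal basis of the range of $Y$, and $d(U,U')=\|UU^T-U'U'^T\|_F/\sqrt2$ for the distance between two orthonormal frames.

The constants $C,c>0$ are absolute. The constant $C_g$ depends only on the eigengap $g$ defined below and is polynomial in $1/g$. Throughout, $\delta\in(0,1/2)$.

### 2.2 Problem Statement

We observe centered vectors $x_j^{(n)}\in\mathbb R^P$, for $n\in[N]$ and $j\in[J]$, with covariance
$$\Gamma_j=\Sigma_j^\star+E_j,\qquad \Sigma_j^\star=V^\star\operatorname{diag}(a_j^\star)V^{\star T},\qquad E_jV^\star=0. \tag{2.1}$$
The data are scaled so that $\|\Gamma_j\|_2\le1$. The $K$ columns $v_k^\star$ of $V^\star$ are orthonormal and $s$-sparse. The rows $\alpha_k^\star$ of $A^\star=(a_1^\star,\dots,a_J^\star)$ belong to
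$$\mathcal C_A=\{\alpha\in\operatorname{range}(G):0\le\alpha_j\le1,\ \alpha^TG^\dagger\alpha\le\gamma\}.$$
Here $G\succeq0$ is a known kernel matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_J\ge\lambda_{J+1}=0$. The matrices $E_j\succeq0$ are unknown and need not be sparse or smooth.

Write $S_j=N^{-1}\sum_nx_j^{(n)}x_j^{(n)T}$, $W_j=S_j-\Gamma_j$ and $\Pi=V^\star V^{\star T}$. The loss is $\|\hat\Sigma-\Sigma^\star\|^2$.

This is the model of TKK. They take the $v_k^\star$ to be eigenvectors of $\Gamma_j$, and $E_jV^\star=0$ fixes the otherwise ambiguous split of each eigenvalue between signal and noise. Remark E.1 treats other splits, including $E_j=\sigma^2\mathrm{Id}$.

### 2.3 Related work

We know of no later improvement of the guarantee of TKK. Our comparisons refer to the statements in their arXiv text. They treat $K$ as fixed; their theorem multiplies the squared statistical error by a factor of at least $K$, which gives the entry $KD/N$ above. We use none of their lemmas. In particular, we could not verify their contraction step, which bounds an expansion factor $\rho'\ge4$ by a quantity $\beta^{-1/2}$ close to one.

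Shared eigenvectors go back to Flury (1984). For a single covariance matrix, minimax rates for sparse subspaces are due to Cai, Ma and Wu (2013) and Vu and Lei (2013). Our initialization and its analysis are those of Vu, Cho, Lei and Rohe (2013). Refining it by a thresholded subspace iteration follows Wang, Lu and Liu (2014), and thresholding above the true sparsity follows Jain, Tewari and Kar (2014). Kumar et al. (2026) give a faster method for one component. Planted clique reductions indicate that polynomial-time methods need essentially $s^2$ samples already for $K=1$ (Gao, Ma and Zhou, 2017).

Row-sparse subspace estimation followed by entrywise smoothing fits $K^2(s+r)$ parameters, as do sparse Tucker models with unrestricted temporal rank (see Zhang and Han, 2019). The main difficulty is to reach the linear dependence on $K$ in $D$. To separate components we combine the approximate commutant of Maehara and Murota (2011) with the random contraction and boosting steps of Schramm and Steurer (2017). Luo and Zhang (2023) analyze Gauss–Newton iterations for dense low-rank tensors.

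Our entropy bound combines Warren's (1968) theorem with Dudley's (1978) random sampling argument. It avoids the logarithm of the ambient dimension in the more general bounds of Zhang and Kileel (2023), which is needed for an exact rate. The minimax upper bound uses the local entropy method of Le Cam (1973).

## 3 Methodology

### 3.1 Multi-stage algorithm

Fix $r\in\{0,\dots,J\}$. Let $\mathcal T\subseteq\mathbb R^J$ be spanned by the constant vector and the top $r$ eigenvectors of $G$. Let $\mathcal Q$ be the orthogonal projection onto $\mathcal T$, applied entrywise in time to sequences and to the rows of $A$. We call an object *smooth* if $\mathcal Q$ fixes it. The first two algorithms already produce an estimate of $\Sigma^\star$.

**Algorithm 1 (Pooled initialization).**

1. Let $\hat X$ maximize $\operatorname{tr}(\bar SX)-\nu\sum_{a,b}|X_{ab}|$ subject to $0\preceq X\preceq\mathrm{Id}$ and $\operatorname{tr}X=K$. If $\nu=0$, take the projector onto the top $K$ eigenvectors of $\bar S$.
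2. Let $\tilde U$ hold the top $K$ eigenvectors of $\hat X$. Output $U^0=\operatorname{orth}\mathrm{HT}_t(\tilde U)$.

**Algorithm 2 (Subspace refinement and smoothing).**

1. For $i=0,\dots,I-1$, set $U^{i+1}=\operatorname{orth}\mathrm{HT}_t\{U^i+(\mathrm{Id}-U^iU^{iT})\bar SU^i\}$.
2. If an iterate lost rank or $d(U^I,U^0)>g/8$, set $U=U^0$. Otherwise set $U=U^I$.
3. By a singular value decomposition, compute a best approximation $\hat B$ of temporal rank at most $K$ to $\mathcal Q(U^TS_jU)_j$.
4. Output $\hat\Sigma_j=U\hat B_jU^T$.

The columns of $U$ may mix the sparse components. The next algorithm undoes this mixing by finding rank-one matrices that nearly commute with every $\hat B_j$.

**Algorithm 3 (Unmixing).**

1. On symmetric $K\times K$ matrices, let $\hat{\mathcal P}$ project onto the $K$ lowest eigenvectors of the quadratic form $X\mapsto J^{-1}\sum_j\|\hat B_jX-X\hat B_j\|_F^2$.
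2. Draw $\lceil CK^5\log(K/\delta)\rceil$ standard Gaussian elements $Y$ of this space. Take a top unit eigenvector $u$ of each $\hat{\mathcal P}Y$ as a candidate.
3. Scan the candidates in increasing order of the score $\|uu^T-\hat{\mathcal P}(uu^T)\|_F$. Keep $u$ if $|u^Tu'|\le1/2$ for every $u'$ already kept. Stop when $K$ are kept.
4. Update each kept $u$, $\lceil\log_2K\rceil$ times, to a top unit eigenvector of $\hat{\mathcal P}(uu^T)$. Output the results as $\hat O=(\hat o_1,\dots,\hat o_K)$.

For the last stage, let $\mathbb H$ be the space of pairs $\theta=(V,A)$ with $A$ smooth, normed by $\|\theta\|^2=\|V\|_F^2+J^{-1}\|A\|_F^2$. Put
$$T(\theta)=(V\operatorname{diag}(a_j)V^T)_j,\qquad \Phi(\theta)=(J^{-1/2}T(\theta),\,V^TV),\qquad y=(J^{-1/2}S,\,\mathrm{Id}).$$
Let $\mathcal L_\theta$ be the derivative of $\Phi$ on $\mathbb H$.

**Algorithm 4 (Thresholded Gauss–Newton).**

1. Set $v_k^0=\mathrm{HT}_{s'}(U\hat o_k)$ and $a_{kj}^0=\hat o_k^T\hat B_j\hat o_k$.
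2. For $i=0,\dots,I-1$, let $h\in\mathbb H$ minimize $\|y-\Phi(\theta^i)-\mathcal L_{\theta^i}h\|$. Obtain $\theta^{i+1}$ from $\theta^i+h$ by applying $\mathrm{HT}_{s'}$ to each spatial column.
3. Output $\theta^I=(V^I,A^I)$ and $\Sigma^I=T(\theta^I)$.

Every step takes polynomial time, also in $K$. As usual, we regard eigendecompositions and the semidefinite program as solved exactly.

### 3.2 Selection of tuning parameters

The algorithms use $K$, the sparsity bound $s$ and a lower bound $g$ on the eigengap. We take $s'=\lceil300g^{-4}\rceil s$ and $t=Ks'$. We take $\nu=g^2/(288s\sqrt K)$ when the term $s^2\log(P/\delta)$ attains the minimum in Assumption 3 below, and $\nu=0$ otherwise. The theory allows any $r$, and the optimal choice minimizes $r/N+\gamma\lambda_{r+1}$.

## 4 Theory

### 4.1 Preliminaries

The definition of $\mathcal C_A$ bounds the truncation error:
$$b^2:=\|A^\star-\mathcal QA^\star\|_F^2=\|\Sigma^\star-\mathcal Q\Sigma^\star\|^2\le K\gamma\lambda_{r+1}.$$

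For a set $\Upsilon$ of sequences, let $\varepsilon(\Upsilon)=\sup_{0\ne X\in\Upsilon}|\langle W,X\rangle|/\|X\|$. Let $\Upsilon_1$ consist of the sequences $(XB_jY^T)_j$ where $X,Y\in\mathbb R^{P\times K}$ each have at most $3t$ nonzero rows and $B$ is smooth with temporal rank at most $2K$. The statistical error is $\varepsilon_{stat}=\varepsilon(\Upsilon_1)$. The corresponding quantity of TKK uses $W_j+E_j$ in place of $W_j$, which causes their error floor.

Let $\ell=\max_j\mathcal Q_{jj}\le1$, and define
$$D=K\{s\log(eP/s)+r\},\qquad D_1=D+K^2\{s+(K\wedge r)\}\le(K+1)D,$$
$$\psi(x)=\frac{x+\log(1/\delta)}N\Big\{1+\ell\,\frac{x+\log(1/\delta)}N\Big\}.$$
The separation of the temporal components is $\Delta=\min_{k\ne l}|\alpha_k^\star-\alpha_l^\star|_J\le1$, with $\Delta=1$ if $K=1$.

### 4.2 Assumptions and Main Results

The first assumption is part of the setting of TKK. Unlike their bounds, ours do not deteriorate when a component vanishes at some time points.

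**Assumption 1.** We have $\min_kJ^{-1}\sum_ja_{kj}^\star-\|\bar E\|_2\ge g>0$, and $\|E_j\|_2\le a_{kj}^\star$ whenever $a_{kj}^\star>0$.

**Assumption 2.** One of the following holds.

- (B) The $x_j^{(n)}$ are independent and $\|x_j^{(n)}\|_2^2\le P$ almost surely.
- (G) The subjects are independent, and each stacked vector $(x_1^{(n)},\dots,x_J^{(n)})$ is Gaussian with covariance $\preceq\mathrm{Id}_{PJ}$.

Case (B) covers the main theorem of TKK. Case (G) covers their independent Gaussian example and also allows serial dependence.

**Assumption 3.** For a sufficiently large $C$, we have $NJ\ge Cg^{-4}Km$. Here $m=P\log(P/\delta)$ under (B), and $m=\min\{P+\log(1/\delta),\,s^2\log(P/\delta)\}$ under (G).

**Theorem 4.1.** *Under Assumptions 1–3, the following hold with probability at least $1-\delta$.*

*(a) The output of Algorithm 2 satisfies*
$$\sum_{j=1}^J\|\hat\Sigma_j-\Sigma_j^\star\|_F^2\le J(1-g/2)^{2I}+Cg^{-2}\varepsilon_{stat}^2+K\gamma\lambda_{r+1}. \tag{4.1}$$
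*Under (G), moreover, $\varepsilon_{stat}^2\le C_g\psi(D_1)$.*

*(b) Suppose that (G) holds, $\Delta>0$, and, for a sufficiently large $C_g$,*
$$\psi(D_1)+K\gamma\lambda_{r+1}\le J\Delta^8/C_g,\qquad I\ge C_g\log(2/\Delta). \tag{4.2}$$
*Then the output of Algorithm 4 satisfies*
$$\sum_{j=1}^J\|\Sigma_j^I-\Sigma_j^\star\|_F^2\le J(1-g^2/4)^{2I}+C_g\Big\{\psi(D)+\frac{\psi(K^2\wedge D)}{\Delta^2}\Big\}+K\gamma\lambda_{r+1}. \tag{4.3}$$
*The same bound holds for $J\|V^I-V^\star\|_F^2+\|A^I-A^\star\|_F^2$, up to the order and signs of the components.*

Each bound is the sum of an optimization error, a statistical error and a truncation error. Condition (4.2) asks that the average error of Algorithm 2 be small relative to the separation. Like Assumption 3, it can hold with $N=1$.

The next result identifies the best possible error. Let $\Theta$ be the class of independent Gaussian models (2.1) with $\|E_j\|_2\le\frac12\min_ka_{kj}^\star$ for all $j$, and put
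$$\mathcal R=K\Big\{J\wedge\frac{s\log(eP/s)}N\Big\}+K\min_{0\le r\le J}\Big(\frac rN+\gamma\lambda_{r+1}\Big).$$

**Theorem 4.2 (Minimax rate).**

*(a) For all $N,J,P,K,s,\gamma$ and $G$, there is an estimator, not necessarily computable in polynomial time, whose expected loss is at most $C\mathcal R$ throughout $\Theta$.*

*(b) Let $s\ge2$ and $P\ge2Ks$. Let $A^\circ$ be any matrix with entries in $[1/2,3/4]$ whose rows lie in $\operatorname{range}(G)$ and satisfy $\alpha^TG^\dagger\alpha\le\gamma/4$. Every estimator has loss at least $c\mathcal R$ with probability at least $1/4$ at some member of $\Theta$ with $E_j=(\mathrm{Id}-\Pi)/8$ and $\|A^\star-A^\circ\|_F^2\le\mathcal R$. This member satisfies Assumption 1 with $g=1/8$.*

The existence of $A^\circ$ says that the smoothness class contains signals of constant size. The lower bound is local in $A^\circ$, so it also applies to separated components whenever $\mathcal R/J$ is small compared with $\Delta^2$, as it is under (4.2).

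**Corollary 4.3.** *Suppose that Assumptions 1–3 hold in case (G), with $g$ and $\delta$ fixed. Choose $r$ optimally and suppose that $N\gtrsim\ell D_1$. With probability at least $1-\delta$, loss $O(\mathcal R)$ is attained*

1. *by Algorithm 2 in $O(\log NJ)$ iterations, for arbitrary temporal components, if $K\lesssim s\wedge\log(eP/s)$;*
2. *by Algorithm 4 in $O\{\log(NJ/\Delta)\}$ iterations, for any $K$, if (4.2) holds and $\Delta^2\gtrsim1\wedge(K^2/D)$.*

Indeed, $D_1\lesssim D$ in the first case and $(K^2\wedge D)/\Delta^2\lesssim D$ in the second. Assumption 3 gives $s\log(eP/s)\le NJ$, so $\mathcal R=D/N+K\gamma\lambda_{r+1}$.

As an example, take a periodic Sobolev kernel with Fourier eigenvectors and $\gamma\lambda_i\asymp Ji^{-2\beta}$, where $\beta>1/2$ and $N\le J^{2\beta}$. Then $r\asymp(NJ)^{1/(2\beta+1)}$ and $\ell\lesssim r/J$, so $N\gtrsim\ell D_1$ follows from $NJ\gtrsim rD_1$. The error per time point is
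$$\frac{\mathcal R}J\asymp\frac{Ks\log(eP/s)}{NJ}+K(NJ)^{-2\beta/(2\beta+1)}.$$
It tends to zero for one subject observed for a long time, even when $P\gg J$.

We prove Theorem 4.1 by establishing deterministic convergence (§4.3), bounding the statistical error (§4.4), and verifying the starting conditions (§4.5).

### 4.3 Linear Convergence

Write $d(U)=d(U,V^\star)=\|(\mathrm{Id}-\Pi)U\|_F$ and $\varepsilon'=\varepsilon_{stat}/\sqrt J$.

**Theorem 4.4.** *Under Assumption 1, if $d(U^0)\le g/16$, then the frame $U$ of Algorithm 2 satisfies*
$$d(U)\le\min\{3g/16,\ (1-g/2)^I/16+12\varepsilon'/g\}.$$

For Algorithm 4, put $\tilde\theta=(V^\star,\mathcal QA^\star)$, $\mathcal L=\mathcal L_{\tilde\theta}$, $\mathcal G=\mathcal L^*\mathcal L$ and $w=(J^{-1/2}W,0)$. Let $\mathbb S\subseteq\mathbb H$ consist of the elements with $2s'$-sparse spatial columns, and define
$$\xi=\sup\{\langle w,\mathcal L\mathcal G^{-1}h\rangle:h\in\mathbb S,\ \|h\|\le1\}.$$

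**Theorem 4.5.** *There are absolute constants $c_0,c_1>0$ with the following property. Suppose that Assumption 1 holds, $\Delta>0$, $\varepsilon'+b/\sqrt J\le c_1g^8\Delta^4$, and $\|\theta^0-\tilde\theta\|\le c_0g^4\Delta^2$. Then $\mathcal G$ is invertible and*
$$\|\theta^I-\tilde\theta\|\le(1-g^2/4)^I\|\theta^0-\tilde\theta\|+8\xi/g^2.$$

Neither the contraction factor nor the threshold $s'$ depends on $\Delta$. This is the benefit of Gauss–Newton steps over gradient steps.

### 4.4 Statistical Error

**Proposition 4.6.** *Assume (G) and let $x\ge1$. Let $\Upsilon$ be a nonrandom set of smooth sequences, contained in a union of at most $e^x$ images of polynomial maps of degree at most four in at most $x$ variables. Then $\varepsilon(\Upsilon)^2\le C\psi(x)$ with probability at least $1-\delta$.*

### 4.5 Sample Complexity of Initialization

**Theorem 4.7.** *Under Assumptions 1–3, $d(U^0)\le g/16$ with probability at least $1-\delta$.*

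**Proposition 4.8.** *Let $B_j=O\operatorname{diag}(a_j^\star)O^T$ with $O$ orthogonal, and let $\Delta>0$. Suppose that the $\hat B_j$ are symmetric and $J^{-1/2}\|\hat B-B\|\le\epsilon\le c\Delta$. With probability at least $1-\delta$, Algorithm 3 returns $\hat O$ with $\|\hat O-O\|_F\le C\epsilon/\Delta$, up to the order and signs of the columns.*

## 5 Discussion

The sample size that matters in this model is the total number of observations $NJ$. The minimax risk is that of $K$ sparse vector problems plus $K$ smoothing problems.

Some questions remain open. When $K$ is large and some temporal components nearly coincide, our polynomial-time bound has $D_1$ in place of $D$, and we do not know whether this excess is necessary. The term involving $\ell$ is absent from Theorem 4.2 and may be removable from Theorem 4.1. We have not optimized the powers of $g$ and $\Delta$, and we have not evaluated the algorithms numerically.

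# Supplementary material

## A Projection to constraint sets

**Lemma A.1.** *Let $Z$ have at most $m<t$ nonzero rows. Let $\mathcal S$ contain these rows and the rows kept by $\mathrm{HT}_t(Y)$. With $\omega=\{m/(t-m)\}^{1/2}$,*
$$\|\mathrm{HT}_t(Y)-Y_{\mathcal S}\|_F\le\|Y_{\mathcal S}-Z\|_F,\qquad \|\mathrm{HT}_t(Y)-Z\|_F\le(1+\omega)\|Y_{\mathcal S}-Z\|_F.$$

*Proof.* The case $t\ge P$ is trivial. The first inequality holds because $\mathrm{HT}_t(Y)$ is a best approximation of $Y_{\mathcal S}$ with $t$ nonzero rows.

For the second, it suffices to take the smallest admissible $\mathcal S$. At most $m$ of its rows are discarded. Each is no longer than any kept row, and $Z$ vanishes on at least $t-m$ kept rows. Hence $\|\mathrm{HT}_t(Y)-Y_{\mathcal S}\|_F\le\omega\|Y_{\mathcal S}-Z\|_F$, and the triangle inequality finishes the proof. ∎

For both pairs of levels that we use, $(Ks,Ks')$ and $(s,s')$, we have $\omega\le g^2/16$.

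## B Linear Convergence

### B.1 Proof of Theorem 4.4

Put $\rho=g/16$. Step 2 of Algorithm 2 ensures that $d(U)\le3\rho$. If $\varepsilon'>g\rho/4$, then $3\rho\le12\varepsilon'/g$ and we are done. Assume therefore that $\varepsilon'\le g\rho/4$.

Consider an iterate $U$ with $d=d(U)\le\rho$. Put
$$Y=U+(\mathrm{Id}-UU^T)\bar SU,\qquad \hat Y=\mathrm{HT}_t(Y),\qquad U_\perp=(\mathrm{Id}-\Pi)U,\qquad M=U^T\bar\Gamma U.$$
Then
$$(\mathrm{Id}-\Pi)Y=U_\perp+\bar EU_\perp-U_\perp M+(\mathrm{Id}-\Pi)(\mathrm{Id}-UU^T)\bar WU.$$
Since $U^T\Pi U\succeq(1-d^2)\mathrm{Id}$, the eigenvalues of $M$ lie in $[\|\bar E\|_2+g-d^2,\,1]$. The self-adjoint map $Z\mapsto Z+\bar EZ-ZM$ therefore has spectrum in $[0,1-g+d^2]$.

Let $\mathcal S$ collect the kept rows and the nonzero rows of $U$ and $V^\star$, so $|\mathcal S|\le3t$. Restriction to $\mathcal S$ commutes with $\Pi$ and with $UU^T$. If $Z$ is supported on $\mathcal S$, the constant sequence $(ZU^T)_j$ lies in $\Upsilon_1$. By duality, $\|(\bar WU)_{\mathcal S}\|_F\le\varepsilon'$. Thus
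$$d':=\|Y_{\mathcal S}-\Pi Y\|_F\le(1-15g/16)d+\varepsilon'\le\rho.$$

Lemma A.1 with $Z=\Pi Y$ gives $\|(\mathrm{Id}-\Pi)\hat Y\|_F\le(1+g/16)d'$ and $\|\hat Y-Y_{\mathcal S}\|_F\le d'$. Since $U^TY_{\mathcal S}=\mathrm{Id}$, we also have $\sigma_K(\hat Y)\ge1-d'$. Hence
$$d(\operatorname{orth}\hat Y)\le\frac{1+g/16}{1-g/16}\,d'\le(1-g/2)d+2\varepsilon'\le\rho.$$
By induction, all iterates have full rank and stay within $\rho$ of $V^\star$. So no reset occurs, and $d(U^I)\le(1-g/2)^I\rho+4\varepsilon'/g$. ∎

### B.2 Proof of Theorem 4.5

Write $\tilde\alpha_k=\mathcal Q\alpha_k^\star$, $b'=b/\sqrt J\le(g^2\wedge\Delta)/4$, $\mu=g^2\Delta^2/8$ and $\rho=c_0g^4\Delta^2$.

*Step 1: the background noise.* Let $F_k=J^{-1}\sum_j\tilde\alpha_{kj}E_j$. Fix a unit vector $z$ and put $x_j=z^TE_jz\in[0,1]$. Assumption 1 gives $a_{kj}^\star(a_{kj}^\star-x_j)\ge(a_{kj}^\star-x_j)_+^2$. By Jensen's inequality, the average of the right side over $j$ is at least $g^2$. Thus $0\le J^{-1}\sum_ja_{kj}^\star x_j\le|\alpha_k^\star|_J^2-g^2$. Replacing $\alpha_k^\star$ by $\tilde\alpha_k$ costs at most $b'+b'^2\le g^2/2$, so
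$$\|F_k\|_2\le|\tilde\alpha_k|_J^2-g^2/2,\qquad g^2/2\le|\tilde\alpha_k|_J^2\le1. \tag{B.1}$$

*Step 2: the operator $\mathcal G$.* Let $h=(Z,H)\in\mathbb H$, where $H$ has rows $\eta_k$. Write $Z=V^\star\Omega+Z^\perp$ with $\Pi Z^\perp=0$. Expanding the derivative gives
$$\begin{aligned}\|\mathcal Lh\|^2={}&2\sum_k|\tilde\alpha_k|_J^2\|z_k^\perp\|_2^2+\sum_k\big\{|2\Omega_{kk}\tilde\alpha_k+\eta_k|_J^2+4\Omega_{kk}^2\big\}\\&+\sum_{k\ne l}\big\{|\Omega_{kl}\tilde\alpha_l+\Omega_{lk}\tilde\alpha_k|_J^2+(\Omega_{kl}+\Omega_{lk})^2\big\}.\end{aligned} \tag{B.2}$$
Hence $\mathcal G$ preserves $\mathbb H_{rot}=\{(V^\star\Omega,0):\Omega_{kk}=0\text{ for all }k\}$ and its orthogonal complement $\mathbb H_{reg}$.

The $k$th term of the second sum is at least $\frac49(\Omega_{kk}^2+|\eta_k|_J^2)$. For the third sum, use $|\tilde\alpha_l-\tilde\alpha_k|_J\ge\Delta/2$ and
$$\Omega_{kl}(\tilde\alpha_l-\tilde\alpha_k)=(\Omega_{kl}\tilde\alpha_l+\Omega_{lk}\tilde\alpha_k)-(\Omega_{kl}+\Omega_{lk})\tilde\alpha_k.$$
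These show that its $(k,l)$ term is at least $\Delta^2\Omega_{kl}^2/8$. Therefore
$$\mathcal G\succeq g^2/3\ \text{ on }\mathbb H_{reg},\qquad \mathcal G\succeq\Delta^2/8\ \text{ on }\mathbb H_{rot},\qquad \mathcal G\succeq\mu. \tag{B.3}$$

*Step 3: smoothness.* For a $K\times J$ matrix $H$ with columns $h_j$, let $[H]^2=J^{-1}\sum_j\|h_j\|_\infty^2\le J^{-1}\|H\|_F^2$. The norm $J^{-1/2}\|(X\operatorname{diag}(h_j)Y^T)_j\|$ is bounded by each of
$$\|X\|_F[H]\|Y\|_2,\qquad\|X\|_2[H]\|Y\|_F,\qquad J^{-1/2}\|X\|_2\|H\|_F\|Y\|_2. \tag{B.4}$$
Let $\theta=(V,A)=\tilde\theta+h$ be an iterate with $\|h\|\le\rho$. Then $\|V\|_2\le2$ and $[A]\le3$. The derivatives and increments of $T$ are sums of boundedly many such products, and $V^TV$ is handled in the same way. Hence
$$\|\mathcal L_\theta\|\le C,\qquad\|\mathcal L_\theta-\mathcal L\|\le C\|h\|,\qquad\|\Phi(\tilde\theta)-\Phi(\theta)+\mathcal L_\theta h\|\le C\|h\|^2. \tag{B.5}$$
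So $\mathcal G_\theta=\mathcal L_\theta^*\mathcal L_\theta$ satisfies $\|\mathcal G_\theta-\mathcal G\|\le C\|h\|$, and $\mathcal G_\theta\succeq\mu/2$ when $c_0$ is small.

*Step 4: one update.* Let $\hat\theta$ be the update before thresholding, and let $e=(J^{-1/2}E,0)$. The sequence $\Sigma^\star-\mathcal Q\Sigma^\star$ is orthogonal to all smooth sequences, so $\mathcal L_\theta^*\{y-\Phi(\tilde\theta)\}=\mathcal L_\theta^*(e+w)$. Consequently
$$\hat\theta-\tilde\theta=\mathcal G_\theta^{-1}\mathcal L_\theta^*\{\Phi(\tilde\theta)-\Phi(\theta)+\mathcal L_\theta h\}+\mathcal G_\theta^{-1}\mathcal L_\theta^*e+\mathcal G_\theta^{-1}\mathcal L_\theta^*w.$$
The first term has norm at most $C\|h\|^2/\mu$.

For the second term, $E_jV^\star=0$ shows that $\mathcal L_\theta^*e$ is the gradient in $h=(Z,H)$ of
$$J^{-1}\sum_{j,k}(\tilde\alpha_{kj}+\eta_{kj})z_k^TE_jz_k.$$
The cubic part has gradient of norm at most $C\|h\|^2$. The quadratic part has gradient $((2F_kz_k)_k,0)$. Since $\Pi F_k=0$, (B.2) shows that this equals $\mathcal G\mathcal Mh$, where $\mathcal Mh=((F_kz_k/|\tilde\alpha_k|_J^2)_k,0)$. By (B.1), $\|\mathcal M\|\le1-g^2/2$. Writing $\mathcal G_\theta^{-1}\mathcal G=\mathrm{Id}+\mathcal G_\theta^{-1}(\mathcal G-\mathcal G_\theta)$, we obtain
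$$\|\mathcal G_\theta^{-1}\mathcal L_\theta^*e\|\le(1-g^2/2)\|h\|+C\|h\|^2/\mu.$$

For the third term, let $\mathcal S$ collect the nonzero rows of $V$ and $V^\star$ and all rows kept in this update, so $|\mathcal S|\le3t$. Let $\pi$ be the projection of $\mathbb H$ that restricts the spatial part to $\mathcal S$. If $Z$ vanishes on $\mathcal S$, then $\mathcal L_\theta(Z,0)$ has zero second component, and its first component vanishes on $\mathcal S\times\mathcal S$. It is therefore orthogonal to the range of $\mathcal L_\theta\pi$. Hence $\pi$ commutes with $\mathcal G_\theta$, and likewise with $\mathcal G$.

For $h'$ in the range of $\pi$, each product occurring in $\mathcal Lh'$ or $(\mathcal L_\theta-\mathcal L)h'$ belongs to $\Upsilon_1$. By (B.4),
$$\|\pi\mathcal L^*w\|\le C\varepsilon',\qquad\|\pi(\mathcal L_\theta-\mathcal L)^*w\|\le C\varepsilon'\|h\|.$$
So $u=\pi\mathcal G^{-1}\mathcal L^*w$ has norm at most $C\varepsilon'/\mu$. The same argument, with the rows of $V^\star$ and of an element of $\mathbb S$, gives $\xi\le C\varepsilon'/\mu$. Moreover,
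$$\pi\mathcal G_\theta^{-1}\mathcal L_\theta^*w-u=\mathcal G_\theta^{-1}\{(\mathcal G-\mathcal G_\theta)u+\pi(\mathcal L_\theta-\mathcal L)^*w\}$$
has norm at most $C\varepsilon'\|h\|/\mu^2$.

*Step 5: thresholding.* Let $\pi'$ restrict column $k$ to its kept entries and the support of $v_k^\star$. Then $\pi'=\pi'\pi$ and $\|\pi'u\|\le\xi$. Lemma A.1, applied to each column, bounds the error of the next iterate by
$$(1+g^2/16)\|\pi'(\hat\theta-\tilde\theta)\|\le(1+g^2/16)\Big[\Big(1-\frac{g^2}2+\frac{C\rho}\mu+\frac{C\varepsilon'}{\mu^2}\Big)\|h\|+\xi\Big].$$
Choose $c_0$ small, and then $c_1$ small relative to $c_0$. Then $C\rho/\mu+C\varepsilon'/\mu^2\le g^2/8$ and $\xi\le g^2\rho/8$. The last display is at most $(1-g^2/4)\|h\|+2\xi\le\rho$, and induction completes the proof. ∎

## C Quantification of Statistical Error

**Lemma C.1.** *Let $\mathcal X$ be the image in a Euclidean space of a polynomial map of degree at most four in $n\ge1$ variables.*

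*(i) For $0<u\le1$, a $u$-separated subset of $\{x/\|x\|:0\ne x\in\mathcal X\}$ has at most $(350/u)^{2n}$ points.*

*(ii) For $0<\epsilon\le\rho$, an $\epsilon$-separated subset of $\mathcal X$ inside a ball of radius $\rho$ has at most $(700\rho/\epsilon)^{2n}$ points.*

*Proof.* (i) Suppose that there are $M$ points. We may assume $z=n^{-1}\log M\ge1$. A uniformly random hyperplane through the origin separates a given pair with probability at least $u/\pi$. Take $m=\lceil2\pi u^{-1}\log M\rceil\in[n,8nz/u]$ independent hyperplanes. The expected number of unseparated pairs is at most $M^2e^{-mu/\pi}/2<1$. So some choice of hyperplanes gives $M$ distinct strict sign patterns.

These are sign patterns of $m$ polynomials of degree at most four, and (K1) gives $e^z\le16em/n\le128ez/u$. Since $z\le e^{z/2}$, we conclude that $e^{z/2}\le350/u$.

(ii) Let $x_0$ be the center of the ball, and normalize the points $(x-x_0,\rho)$ to unit vectors $(p,q)$. Then $q\ge2^{-1/2}$ and $\|p\|\le q$. On this region the inverse map $(p,q)\mapsto x_0+\rho p/q$ is $2\rho$-Lipschitz. Apply (i) with $u=\epsilon/(2\rho)$. ∎

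**Proof of Proposition 4.6.** Fix a sequence $X$. Under (G), $\langle W,X\rangle$ is a centered quadratic form in a standard Gaussian vector. Its matrix has Frobenius norm at most $\|X\|/\sqrt N$ and spectral norm at most $\max_j\|X_j\|_2/N$. By (K2), with probability at least $1-2e^{-z}$,
$$|\langle W,X\rangle|\le C\big\{\|X\|\sqrt{z/N}+\max_j\|X_j\|_2\,z/N\big\}. \tag{C.1}$$
If $X$ is smooth, then $\|X_j\|_F\le\sqrt\ell\,\|X\|$.

For $i\ge1$, take a maximal $2^{-i}$-separated subset of the normalized elements of $\Upsilon$. By Lemma C.1 it has at most $e^{Cxi}$ points. Passing through successive nearest points writes each normalized element as a convergent sum of smooth links. The $i$th link has norm at most $3\cdot2^{-i}$ and takes at most $e^{2Cxi}$ values.

Apply (C.1) to all links of level $i$ with $z=C'i\{x+\log(1/\delta)\}$. For large $C'$, the total failure probability is at most $\delta$. Summing the bounds over $i$ gives $\varepsilon(\Upsilon)\le C\psi(x)^{1/2}$. ∎

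## D Sample Complexity of Initialization

### D.1 Proof of Theorem 4.7

It suffices to show that $d(\tilde U)\le g/48$. Indeed, Lemma A.1 gives $\|\mathrm{HT}_t(\tilde U)-\tilde U\|_F\le d(\tilde U)$, so $d(U^0)\le2d(\tilde U)/\{1-d(\tilde U)\}\le g/16$.

Every feasible $X$ satisfies
$$\langle\bar\Gamma,\Pi-X\rangle=\langle\bar\Sigma^\star,\mathrm{Id}-X\rangle-\langle\bar E,X\rangle\ge g(K-\langle\Pi,X\rangle)\ge\tfrac g2\|X-\Pi\|_F^2. \tag{D.1}$$

Suppose first that $\nu>0$. Apply (C.1) to constant sequences with one nonzero entry. By a union bound and Assumption 3, $\max_{a,b}|\bar W_{ab}|\le\nu$ with probability at least $1-\delta$. The matrix $\Pi$ has at most $Ks^2$ nonzero entries. Optimality of $\hat X$ and (D.1) give
$$\tfrac g2\|\hat X-\Pi\|_F^2\le2\nu\sum_{\Pi_{ab}\ne0}|\hat X_{ab}-\Pi_{ab}|\le2\nu s\sqrt K\,\|\hat X-\Pi\|_F.$$
Since $\tilde U\tilde U^T$ is a nearest rank-$K$ projector to $\hat X$, we have $d(\tilde U)\le\sqrt2\|\hat X-\Pi\|_F\le6\nu s\sqrt K/g=g/48$.

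If $\nu=0$, then $\hat X-\Pi$ has rank at most $2K$, and (D.1) gives $d(\tilde U)\le2\sqrt K\|\bar W\|_2/g$. With probability at least $1-\delta$, we have $\|\bar W\|_2\le C\{m/(NJ)\}^{1/2}$. Under (G), this follows from (C.1) applied to constant sequences $uu^T$, with $u$ in a $1/4$-net of the sphere of size at most $9^P$. Under (B), it follows from (K3) with $L=P$ and $v=NJP$. Assumption 3 completes the proof. ∎

### D.2 Proof of Proposition 4.8

Let $\mathcal P$ project onto the span of the matrices $o_ko_k^T$. Define $\mathcal DX=J^{-1/2}(B_jX-XB_j)_j$, and define $\hat{\mathcal D}$ likewise from $\hat B$. Then
$$\|\mathcal DX\|^2=\sum_{k,l}|\alpha_k^\star-\alpha_l^\star|_J^2(o_k^TXo_l)^2\ge\Delta^2\|X-\mathcal PX\|_F^2.$$
Since $\|\hat{\mathcal D}-\mathcal D\|\le2\epsilon$, Weyl's inequality gives $\|\hat{\mathcal D}X\|\ge(\Delta/2)\|X-\hat{\mathcal P}X\|_F$. Also,
$$\sum_k\|\hat{\mathcal D}(o_ko_k^T)\|^2\le\frac4J\sum_{j,k}\|(\hat B_j-B_j)o_k\|_2^2\le4\epsilon^2.$$
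The two projectors have equal rank, so their Hilbert–Schmidt distance is at most $\zeta=6\epsilon/\Delta$. In particular, the numbers $\zeta_k=\|(\hat{\mathcal P}-\mathcal P)(o_ko_k^T)\|_F$ satisfy $\sum_k\zeta_k^2\le\zeta^2$.

*Candidates.* Fix $k$ and write $Y=x\,o_ko_k^T+Y'$, where $x$ is standard normal and independent of $Y'$. Put $L=\{2\log(8K)\}^{1/2}$. By a union bound and Markov's inequality, $\|\mathcal PY'\|_2\le L$ and $\|(\hat{\mathcal P}-\mathcal P)Y'\|_F\le2\zeta$ hold together with probability at least $1/2$. Independently, $x\ge2L$ with probability at least $cK^{-5}$.

On these events, $\mathcal PY$ has top eigenvector $o_k$ with gap at least $x/2$, and $\|\hat{\mathcal P}Y-\mathcal PY\|_2\le2x\zeta$. By (K4), the candidate is within $C\zeta$ of $\pm o_k$. With probability at least $1-\delta$, every $k$ receives such a candidate.

*Selection.* The score of $u$ differs by at most $\zeta$ from $\{1-\sum_k(u^To_k)^4\}^{1/2}$. If $p=\max_k(u^To_k)^2$, the expression in braces lies between $1-p$ and $2(1-p)$. So the candidates just found have score $O(\zeta)$, and every candidate with score $O(\zeta)$ is within $O(\zeta)$ of some $\pm o_k$. For small $\zeta$, step 3 therefore keeps exactly one vector near each $\pm o_k$.

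*Boosting.* If $u$ is at distance $e\le1/4$ from $\pm o_k$, then $\mathcal P(uu^T)$ has top eigenvector $o_k$ with gap at least $1/2$. Moreover, $\|(\hat{\mathcal P}-\mathcal P)(uu^T)\|_F\le\zeta_k+2\zeta e$. By (K4), the distance after one update is at most $C\zeta_k+e/2$. The final distance is at most $C(\zeta_k+\zeta/K)$, and summing squares proves the claim. ∎

## E Proof of Theorem 4.1

We invoke probabilistic results at most five times, each with $\delta/5$ in place of $\delta$. This changes only constants.

**Part (a).** Theorems 4.7 and 4.4 bound $d=d(U)\le1$. Let $\tilde B=\mathcal Q(U^T\Sigma_j^\star U)_j$. Both $\tilde B$ and $\hat B$ are smooth with temporal rank at most $K$. By optimality of $\hat B$, and since $\|U^TE_jU\|_F\le d^2$,
$$\|\hat B-\tilde B\|^2\le2\langle W+E,\,U(\hat B-\tilde B)U^T\rangle\le2(\varepsilon_{stat}+\sqrt J\,d^2)\|\hat B-\tilde B\|.$$
Also $\|UU^T\Sigma_j^\star UU^T-\Sigma_j^\star\|_F\le2d$. Hence
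$$\|\hat\Sigma-\mathcal Q\Sigma^\star\|\le2\varepsilon_{stat}+4\sqrt J\,d\le\tfrac14\sqrt J(1-g/2)^I+50\varepsilon_{stat}/g.$$
Since $\hat\Sigma$ is smooth, $\|\hat\Sigma-\Sigma^\star\|^2=\|\hat\Sigma-\mathcal Q\Sigma^\star\|^2+b^2$. This proves (4.1).

In the definition of $\Upsilon_1$, we can write $B_j=\sum_{i\le q}\tau_{ij}M_i$ with $\tau_i\in\mathcal T$, $M_i\in\mathbb R^{K\times K}$ and $q=2K\wedge(r+1)$. For fixed row supports, the sequence $(XB_jY^T)_j$ is then a polynomial of degree four in at most $6tK+q(K^2+r+1)\le C_gD_1$ variables. The logarithm of the number of supports is at most $C_gD$. Proposition 4.6 gives $\varepsilon_{stat}^2\le C_g\psi(D_1)$.

**Part (b).** Let $\epsilon=\max\{d,\,J^{-1/2}\|\hat\Sigma-\Sigma^\star\|\}$. By part (a), Theorem 4.4 and (4.2), both $\epsilon$ and $\varepsilon'+b/\sqrt J$ are at most $cg^8\Delta^4$, where $c$ is as small as we wish.

Choose an orthogonal $O$ with $\|UO-V^\star\|_F\le\sqrt2\,d$, and put $B_j=O\operatorname{diag}(a_j^\star)O^T$. Then $J^{-1/2}\|\hat B-B\|\le\epsilon+2\sqrt2\,d\le4\epsilon$. After relabeling the true components and changing their signs, Proposition 4.8 gives $\|\hat O-O\|_F\le C\epsilon/\Delta$. Such a relabeling does not change $\xi$. We have
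$$\|V^0-V^\star\|_F\le2\|U\hat O-V^\star\|_F,\qquad\|A^0-\mathcal QA^\star\|_F\le\|A^0-A^\star\|_F\le\|\hat O^T\hat B\hat O-O^TBO\|.$$
Thus $\|\theta^0-\tilde\theta\|\le C\epsilon/\Delta$, and Theorem 4.5 applies.

It remains to bound $\xi$. Split $h\in\mathbb S$ orthogonally as $h_{reg}+h_{rot}$. Let $\Upsilon_{reg}$ and $\Upsilon_{rot}$ be the sets of first components of $\mathcal L\mathcal G^{-1}h_{reg}$ and $\mathcal L\mathcal G^{-1}h_{rot}$. Since $\|\mathcal L\mathcal G^{-1}h\|^2=\langle h,\mathcal G^{-1}h\rangle$, (B.3) yields
$$\sqrt J\,\xi\le\sqrt3\,\varepsilon(\Upsilon_{reg})/g+\sqrt8\,\varepsilon(\Upsilon_{rot})/\Delta.$$
Both sets are nonrandom linear images of $\mathbb S$, which is a union of at most $e^{C_gD}$ subspaces of dimension at most $C_gD$. In addition, $\Upsilon_{rot}$ lies in a single subspace of dimension at most $K^2$. Proposition 4.6 gives
$$J\xi^2\le C_g\{\psi(D)+\Delta^{-2}\psi(K^2\wedge D)\}.$$
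By orthogonality and (B.5), both losses in part (b) are at most $CJ\|\theta^I-\tilde\theta\|^2+b^2$. Since $\|\theta^0-\tilde\theta\|$ is below a small absolute constant, (4.3) follows. ∎

**Remark E.1.** Suppose that $E_jV^\star=V^\star\operatorname{diag}(e_j)$. Moving $e_j$ into $a_j^\star$ restores (2.1), and the proof uses smoothness only through $b$. If the assumptions hold after this move, then (4.1) holds for the original target up to a constant factor, with the additional term $\sum_j\|e_j\|_2^2$.

For $E_j=\sigma^2\mathrm{Id}$ and $P\ge2K$, this term can be avoided, because adding a constant does not change $b$. Output $\hat\Sigma_j-\hat\sigma^2UU^T$, where $\hat\sigma^2=\operatorname{tr}\{(\mathrm{Id}-UU^T)\bar S\}/(P-K)$. Testing $W$ against $UU^T$ and against coordinate projectors of rank at most $K$ gives
$$|\operatorname{tr}\{(\mathrm{Id}-UU^T)\bar W\}|\le(\lceil P/K\rceil+1)\sqrt K\,\varepsilon'.$$
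Hence $\sqrt K|\hat\sigma^2-\sigma^2|\le d^2+4\varepsilon'$ and $\|\hat\sigma^2UU^T-\sigma^2\Pi\|_F\le3d+4\varepsilon'$. So (4.1) holds up to a constant factor.

## F Proof of Theorem 4.2

### F.1 Upper bound

The zero estimator has loss at most $KJ$. It therefore suffices to attain, for each $r$, a risk of order
$$\epsilon^2=C_1(D/N+K\gamma\lambda_{r+1}),$$
where $C_1\ge16$ is a large constant. Let $\mathcal N$ be a maximal $\epsilon$-separated set of admissible sequences $T(V,A)$, and let $\hat\Sigma$ minimize $\|S-\Sigma\|$ over $\mathcal N$.

*Counting.* The projection $\mathcal Q$ moves each admissible sequence by at most $\epsilon/4$. The projected points of $\mathcal N$ are thus $\epsilon/2$-separated. They lie in $\binom Ps^K$ images of cubic maps in at most $K(s+r+1)$ variables. By Lemma C.1(ii), for $i\ge1$, at most $e^{CDi}$ points of $\mathcal N$ lie within $2^{i+1}\epsilon$ of $\Sigma^\star$.

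*Comparison.* On $\Theta$, the matrix $\Sigma_j^\star$ is a best approximation of rank at most $K$ to $\Sigma_j^\star+2E_j$. Hence every $\Sigma\in\mathcal N$ satisfies
$$0\le\langle E,\Sigma\rangle=\langle E,\Sigma-\Sigma^\star\rangle\le\tfrac14\|\Sigma-\Sigma^\star\|^2.$$
Fix $\Sigma'\in\mathcal N$ within $\epsilon$ of $\Sigma^\star$. Let $\Sigma\in\mathcal N$ have $\rho=\|\Sigma-\Sigma^\star\|\ge2\epsilon$. If $\|S-\Sigma\|\le\|S-\Sigma'\|$, expanding the squares gives
$$2\langle W,\Sigma-\Sigma'\rangle\ge\rho^2/2-\epsilon^2\ge\rho^2/4.$$
We have $\|\Sigma-\Sigma'\|\le2\rho$ and $\|\Sigma_j-\Sigma_j'\|_2\le1$. By (C.1), this event has probability at most $2e^{-cN\rho^2}$.

It follows that $\|\hat\Sigma-\Sigma^\star\|\in[2^i\epsilon,2^{i+1}\epsilon)$ with probability at most $2\exp(CDi-cC_14^iD)\le2\exp(-4^i)$. Summing over $i\ge1$ bounds the risk by $C\epsilon^2$. ∎

### F.2 Lower bound

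We construct one family of models for each term of $\mathcal R$. All have $E_j=(\mathrm{Id}-VV^T)/8$ and temporal weights in $[1/4,1]$. They therefore belong to $\Theta$ and satisfy Assumption 1 with $g=1/8$. Their covariances have spectra in $[1/8,1]$, so the Kullback–Leibler divergence between two models is at most $CN\|\Gamma-\Gamma'\|^2$. Below, $c_2$ is a small absolute constant.

*Spatial term.* Fix $A=A^\circ$. From the last $P-K$ coordinates, form $s-1$ disjoint blocks of size
$$q=\lfloor(P-K)/(s-1)\rfloor\ge\max\{2K,\,P/(2s)\}.$$
In each block, assign to the $K$ components distinct coordinates and arbitrary signs. An assignment defines a matrix $Z$ with entries $0$ or $\pm(s-1)^{-1/2}$, whose columns are unit vectors with disjoint supports. With $e_k$ the $k$th coordinate vector, put
$$v_k=\sqrt{1-\tau^2}\,e_k+\tau z_k,\qquad\tau^2=c_2\min\{1,\,s\log(eP/s)/(NJ)\}.$$
These vectors are orthonormal and $s$-sparse.

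An assignment is a word of length $L=K(s-1)$ over $2q$ symbols, and there are at least $\{2(q-K)\}^L\ge q^L$ assignments. A Hamming ball of radius $L/8$ contains at most $2^{0.55L}(2q)^{L/8}\le q^{0.8L}$ words. Greedy selection gives $M\ge q^{L/5}$ assignments with pairwise $\|Z-Z'\|_F^2\ge K/4$. In particular, $\log M\ge cKs\log(eP/s)$.

The lower left block of $\Sigma_j$ is given by $\tau\sqrt{1-\tau^2}\,Z\operatorname{diag}(a_j^\circ)$. So distinct models satisfy $\|\Sigma-\Sigma'\|^2\ge cJK\tau^2$. Their divergences are at most $CNJK\tau^2\le(\log M)/10$. By (K6), we obtain the first term of $\mathcal R$.

*Temporal term.* Fix $V=(e_1,\dots,e_K)$ and $r\ge1$ with $\lambda_r>0$. Let $u$ be standard Gaussian on the span of the top $r$ eigenvectors of $G$. Its coordinates have variances $p_j\le1$ that sum to $r$. By (K5) and Chebyshev's inequality,
$$\operatorname{pr}(\|u\|_\infty\le2)\ge\prod_j(1-p_j/4)\ge e^{-r/2}.$$
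Gaussian concentration gives $\operatorname{pr}(\|u\|_2>4\sqrt r)\le e^{-9r/2}$. So $\mathcal B=\{u:\|u\|_\infty\le2,\ \|u\|_2\le4\sqrt r\}$ has measure at least $e^{-r}$.

In dimension $n=Kr$, a ball of radius $\sqrt n/20$ has Gaussian measure at most $(\sqrt e/20)^n\le e^{-2n}$, by its volume. Hence $\mathcal B^K$ contains at least $e^{Kr}$ points that are $\sqrt{Kr}/20$-separated. For each such point $(u_1,\dots,u_K)$, put
$$\alpha_k=\alpha_k^\circ+\tau u_k,\qquad\tau^2=c_2\min(1/N,\,\gamma\lambda_r/r).$$
Since $2\tau\le1/4$ and $\tau^2u_k^TG^\dagger u_k\le\gamma/4$, these rows belong to $\mathcal C_A$. The squared distances between models are at least $cKr\tau^2$, and the divergences are at most $CNKr\tau^2\le Kr/10$. By (K6), we obtain the lower bound $cKf(r)$, where $f(r)=\min(r/N,\gamma\lambda_r)$.

Finally, let $f_*=\min_{r'\ge0}(r'/N+\gamma\lambda_{r'+1})$. Considering $r'\ge r$ and $r'<r$ separately shows that $f(r)\le f_*$. Hence $\|A-A^\circ\|_F^2\le16c_2Kf_*\le\mathcal R$. Let $r_*$ be the largest $r$ with $r/N\le\gamma\lambda_r$, or zero if there is none. With $f(0)=f(J+1)=0$,
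$$f_*\le r_*/N+\gamma\lambda_{r_*+1}=f(r_*)+f(r_*+1)\le2\max_rf(r).$$
This gives the second term of $\mathcal R$. Taking the family with the larger bound completes the proof. ∎

## G Known Results

**(K1)** (Warren, 1968.) A family of $m\ge n$ real polynomials of degree at most $p$ in $n$ variables has at most $(4epm/n)^n$ strict sign patterns.

**(K2)** (Hanson–Wright; Rudelson and Vershynin, 2013.) For a standard Gaussian vector $x$ and a fixed matrix $M$, we have $|x^TMx-\operatorname{tr}M|\le C(\|M\|_F\sqrt z+\|M\|_2z)$ with probability at least $1-2e^{-z}$.

**(K3)** (Tropp, 2015.) Let $X_i$ be independent centered symmetric $P\times P$ matrices with $\|X_i\|_2\le L$ and $\|\sum_i\mathbb EX_i^2\|_2\le v$. Then $\operatorname{pr}(\|\sum_iX_i\|_2\ge z)\le2P\exp\{-z^2/(2v+2Lz/3)\}$.

**(K4)** (Yu, Wang and Samworth, 2015.) Let $M$ and $M'$ be symmetric with top unit eigenvectors $v$ and $v'$. If the two largest eigenvalues of $M$ differ by $\eta>0$, then $\min_\pm\|v'\pm v\|_2\le2^{3/2}\|M'-M\|_2/\eta$.

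**(K5)** (Šidák, 1967.) A centered Gaussian vector $u$ satisfies $\operatorname{pr}(\max_j|u_j|\le z)\ge\prod_j\operatorname{pr}(|u_j|\le z)$.

**(K6)** (Fano's inequality, and Pinsker's for $M=2$; Tsybakov, 2009.) If $M\ge2$ distributions have pairwise divergences at most $(\log M)/10$, every test errs with probability at least $1/4$ under one of them. Hence, if their parameters are $2\rho$-separated, every estimator has error at least $\rho$ with probability at least $1/4$ under one of them.
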